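\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,dsfont}
\usepackage[numbers]{natbib}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\fb}{\mathbf{f}}
\newcommand{\rb}{\mathbf{r}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\Gb}{\mathbf{G}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Kb}{\mathbf{K}}
\newcommand{\Nb}{\mathbf{N}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Vb}{\mathbf{V}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\bL}{\bm{\Lambda}}
\newcommand{\cB}{\mathcal{B}}

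\title{A Short Convergence Proof for ReLU Neural Networks\\ Trained with Weight Normalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Normalization layers are a standard part of neural network training, but they complicate its analysis. Dukler, Gu and Mont\'ufar (2020) showed that gradient descent with Weight Normalization converges linearly on wide two-layer ReLU networks, with one theorem for small initializations and one for large ones. We derive both theorems, with the same widths, step-sizes and rates, from one short argument. A gradient step is described exactly by a tangent kernel evaluated at two parameter points. One application of Hoeffding's inequality controls this kernel on a whole neighborhood of the initialization, and the triangle inequality then shows that every step is a contraction.
\end{abstract}

\section{Introduction}

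Methods such as Batch Normalization \cite{ioffe} and Weight Normalization (WN) \cite{salimans} make a network insensitive to the length of its weight vectors and give each unit a separate trainable scale. Gradient descent then follows a different trajectory, so guarantees for un-normalized networks do not carry over automatically. The basic test case is the two-layer network
\begin{equation}\label{eq:net}
f(\xb)=\frac1{\sqrt m}\sum_{k=1}^m c_k\,\sigma\bigg(g_k\,\frac{\vb_k^\top\xb}{\|\vb_k\|}\bigg),\qquad \sigma(z)=\max\{z,0\}.
\end{equation}

For this model, Dukler, Gu and Mont\'ufar \cite{dukler} proved linear convergence to zero training loss on general data. They split the neural tangent kernel (NTK) \cite{jacot} as $\Vb/\alpha^2+\Gb$, where $\alpha$ is the scale of the initialization. Their main result consists of a $\Vb$-dominated theorem for $\alpha\le1$ and a $\Gb$-dominated theorem for $\alpha\ge1$. The proof uses about a dozen lemmas. It bounds the initial fluctuation and the later drift of each kernel separately, divides each gradient step into two main terms and two discretization errors, and checks in each regime that the errors are small.

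Most of this work can be avoided by letting the two gradients in the NTK be evaluated at different points. Our contributions are the following.
\begin{itemize}
\item We prove one concentration bound for this two-point kernel. It accounts at once for the random initialization, the changes of activation pattern, the changing normalization and the finite step-size.
\item We deduce a convergence theorem for every $\alpha>0$, with explicit constants, that contains both theorems of \cite{dukler}. No lemma of that paper is used.
\item The widths in \cite{dukler} are stated with the factor $(m/\delta)^{1/d}$ treated as a constant, where $\delta$ is the failure probability and $d$ the input dimension. We track this factor and remove it from the quartic term of the width. A separate example shows that it cannot be ignored for all $\delta$.
\end{itemize}

Section~\ref{sec:wn} fixes the setting and Section~\ref{sec:dyn} gives the exact dynamics. Section~\ref{sec:main} states the results and outlines the argument. Sections~\ref{sec:rel} and~\ref{sec:disc} compare it with earlier work. The complete proof is in Appendices~\ref{app:dyn}--\ref{app:tech}, and the example is in Appendix~\ref{app:ex}.

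\section{Weight Normalization}\label{sec:wn}

\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. A neuron is a pair $\theta=(\vb,g)\in\RR^d\times\RR$ with $\vb\neq\mathbf 0$, and $\Theta=(\theta_1,\dots,\theta_m)$ lists all the neurons. To each neuron we attach
\[
\ub=\frac{\vb}{\|\vb\|},\qquad \Pb=\Ib-\ub\ub^\top,\qquad \tau=\frac{\alpha g}{\|\vb\|},\qquad \ind_i(\theta)=\ind\{\vb^\top\xb_i\ge0\}.
\]
Primes and subscripts on $\theta$ pass to $\ub$, $\Pb$ and $\tau$.

\paragraph{WN procedure}
WN trains $\vb$ and $g$ in place of the weight $g\ub$. On the input $\xb_i$ the neuron outputs $h_i(\theta)=\sigma(g\,\ub^\top\xb_i)$. For $g>0$, and with the convention $\sigma'(0)=1$, the gradient of $h_i$ is
\begin{equation}\label{eq:psi}
\psi_i(\theta)=\ind_i(\theta)\Big(\frac{\tau}{\alpha}\Pb\xb_i,\ \ub^\top\xb_i\Big)\in\RR^d\times\RR .
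\end{equation}

\paragraph{Problem setup}
The setting is that of \cite{dukler}. The data are $(\xb_1,y_1),\dots,(\xb_n,y_n)$. We draw all the $\vb_k(0)$ and $c_k$ independently, with
\begin{equation}\label{eq:init}
\vb_k(0)\sim N(0,\alpha^2\Ib),\qquad c_k\sim U\{-1,1\},\qquad g_k(0)=\|\vb_k(0)\|/\alpha .
\end{equation}
Thus $\tau_k=1$ at initialization. The signs $c_k$ stay fixed. Let $\fb(s)\in\RR^n$ be the vector of predictions after $s$ steps, and let $\rb(s)=\fb(s)-\yb$. Gradient descent on $\frac12\|\fb-\yb\|^2$ with step-size $\eta>0$ reads
\begin{equation}\label{eq:gd}
\theta_k(s+1)=\theta_k(s)-\frac{\eta c_k}{\sqrt m}\sum_{j=1}^n r_j(s)\,\psi_j(\theta_k(s))
\end{equation}
as long as $g_k(s)>0$. The proof will show that the $g_k$ stay positive.

\section{Evolution Dynamics}\label{sec:dyn}

Define the \emph{two-point kernel} by
\begin{equation}\label{eq:K}
\Kb_{ij}(\Theta,\Theta')=\frac1m\sum_{k=1}^m\big\langle\psi_i(\theta_k),\psi_j(\theta_k')\big\rangle .
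\end{equation}
By \eqref{eq:psi}, its summands have the form
\begin{equation}\label{eq:N}
\big\langle\psi_i(\theta),\psi_j(\theta')\big\rangle=\ind_i(\theta)\ind_j(\theta')\;\xb_i^\top\Nb(\theta,\theta')\,\xb_j,
\qquad
\Nb(\theta,\theta')=\frac{(\tau\Pb)(\tau'\Pb')}{\alpha^2}+\ub\ub'^{\top}.
\end{equation}
When the two points coincide, we recover the evolution matrix of \cite[Section~3]{dukler},
\[
\bL(s):=\Kb(\Theta(s),\Theta(s))=\Vb(s)/\alpha^2+\Gb(s),
\]
whose two parts come from the two terms of $\Nb$. Its mean at initialization is $\bL^\infty=\Vb^\infty/\alpha^2+\Gb^\infty$, where, for a neuron $\theta$ drawn from \eqref{eq:init},
\[
\Vb^\infty_{ij}=\EE\big[\ind_i(\theta)\ind_j(\theta)\,\xb_i^\top\Pb\xb_j\big],\qquad
\Gb^\infty_{ij}=\EE\big[\sigma(\ub^\top\xb_i)\,\sigma(\ub^\top\xb_j)\big].
\]
Neither of these two matrices depends on $\alpha$. The advantage of using two points is that a finite step has no error term.

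\begin{proposition}[Exact evolution]\label{prop:exact}
Let $\Theta_t=(1-t)\Theta(s)+t\,\Theta(s+1)$. If every neuron of $\Theta_t$ has $g>0$ and $\vb\ne\mathbf0$ for all $t\in[0,1]$, then
\[
\rb(s+1)=\big(\Ib-\eta\bar\bL(s)\big)\rb(s),\qquad \bar\bL(s):=\int_0^1\Kb(\Theta_t,\Theta(s))\,dt .
\]
\end{proposition}

This is the fundamental theorem of calculus along the step; see Appendix~\ref{app:dyn}.

\section{Main Convergence Theory}\label{sec:main}

Fix a failure probability $\delta\in(0,1)$, with $n/\delta\ge2$ so that $\log(n/\delta)$ is bounded away from zero. We use the two assumptions of \cite{dukler}.

\begin{assumption}[Data]\label{as:data}
The inputs satisfy $0<\|\xb_i\|\le1$, and no two of them are parallel.
\end{assumption}

\begin{assumption}[Dimension]\label{as:dim}
We have $d\ge50$, and $(m/\delta)^{1/d}$ is bounded by a constant.
\end{assumption}

In \cite{dukler} the second clause appears in the remark on Assumption~2 that follows their Lemma~B.10, and their final widths are computed under it. We make it part of the assumption because $d\geq50$ alone does not suffice (Proposition~\ref{prop:ex}). Our general result, Theorem~\ref{thm:all}, needs only $d\ge3$.

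\begin{lemma}\label{lem:pd}
Under Assumption~\ref{as:data} and for $d\ge3$, both $\lambda_0:=\lambda_{\min}(\Vb^\infty)$ and $\mu_0:=\lambda_{\min}(\Gb^\infty)$ are positive, and $\|\Gb^\infty\|\le5\|\Vb^\infty\|$.
\end{lemma}

The next two statements are Theorems~4.1 and~4.2 of \cite{dukler}, with explicit constants in the step-sizes. They concern the network \eqref{eq:net}, initialized by \eqref{eq:init} and trained by gradient descent. As usual, $m=\Omega(\cdot)$ means that $m$ is at least a sufficiently large constant times the argument.

\subsection*{$\Vb$-dominated convergence}

\begin{theorem}\label{thm:V}
Let Assumptions~\ref{as:data} and~\ref{as:dim} hold, and let $\alpha\le1$, $\|\yb\|_\infty=O(1)$ and $m=\Omega\big(n^4\log(n/\delta)/\lambda_0^4\big)$. With probability at least $1-\delta$, for every $\eta\le\alpha^2/(6\|\Vb^\infty\|)$ and all $s\ge0$,
\[
\lambda_{\min}(\bL(s))\ge\frac{\lambda_0}{2\alpha^2},\qquad
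\|\fb(s)-\yb\|^2\le\Big(1-\frac{\eta\lambda_0}{2\alpha^2}\Big)^s\|\fb(0)-\yb\|^2 .
\]
\end{theorem}

\subsection*{$\Gb$-dominated convergence}

\begin{theorem}\label{thm:G}
Let Assumptions~\ref{as:data} and~\ref{as:dim} hold, and let $\alpha\ge1$, $\|\yb\|_\infty=O(1)$ and
\[
m=\Omega\bigg(\max\bigg\{\frac{n^4\log(n/\delta)}{\alpha^4\mu_0^4},\ \frac{n^2\log(n/\delta)}{\mu_0^2}\bigg\}\bigg).
\]
With probability at least $1-\delta$, for every $\eta\le1/(2\|\bL(0)\|)$ and all $s\ge0$,
\[
\lambda_{\min}(\bL(s))\ge\frac{\mu_0}{2},\qquad
\|\fb(s)-\yb\|^2\le\Big(1-\frac{\eta\mu_0}{2}\Big)^s\|\fb(0)-\yb\|^2 .
\]
Moreover $\|\bL(s)\|$ stays within a factor $3$ of $\|\bL(0)\|$, so the step-size condition is $\eta=O(1/\|\bL(s)\|)$ for any $s$.
\end{theorem}

\subsection*{Convergence at every scale}

Both regimes are special cases of one theorem. Put
\[
\omega=\lambda_{\min}(\bL^\infty)\ge\frac{\lambda_0}{\alpha^2}+\mu_0,\qquad
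\beta=1+\frac1{\alpha^2},\qquad
\ell=\log\frac{6n}\delta,\qquad
\kappa=\Big(\frac{3m}\delta\Big)^{1/d},\qquad
M=2+\|\yb\|_\infty .
\]

\begin{theorem}\label{thm:all}
Let Assumption~\ref{as:data} hold, let $d\ge3$ and $\alpha>0$, and suppose that
\begin{equation}\label{eq:width}
m\ \ge\ (400M)^2\,\frac{\beta^2n^2\ell}{\omega^2}\,\max\bigg\{\frac{n^2}{\alpha^4\omega^2},\ \kappa^2\bigg\}.
\end{equation}
With probability at least $1-\delta$, for every $\eta\le1/\|\bL^\infty\|$ and all $s\ge0$,
\[
\|\bL(s)-\bL^\infty\|\le\frac\omega2,\qquad
\|\bar\bL(s)-\bL^\infty\|\le\frac\omega2,\qquad
\|\rb(s)\|\le\Big(1-\frac{\eta\omega}2\Big)^s\|\rb(0)\| .
\]
\end{theorem}

The last bound is on the residual and not on its square, so it gives twice the exponent required in Theorems~\ref{thm:V} and~\ref{thm:G}.

\paragraph{Proof sketch of main results}
Give each neuron a small convex neighborhood of its initial value.
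(I)~On this neighborhood, the $k$-th summand of \eqref{eq:K} lies between two bounds $Z_k\pm Y_k$ that depend only on $\theta_k(0)$. These are independent across neurons, so Hoeffding's inequality gives $\|\Kb(\Theta,\Theta')-\bL^\infty\|\le\omega/2$ for all $\Theta,\Theta'$ in the neighborhoods simultaneously.
(II)~The average $\bar\bL(s)$ inherits this bound, and therefore $\|\Ib-\eta\bar\bL(s)\|\le1-\eta\omega/2$.
(III)~The updates decay geometrically, so no neuron leaves its neighborhood.

\section{Related Work}\label{sec:rel}

\paragraph{Normalization methods theory}
The closest work is \cite{dukler}. The decomposition of the kernel, the positivity of $\lambda_0$ and $\mu_0$, the lower bound on the initial lengths, and Theorems~\ref{thm:V} and~\ref{thm:G} are all due to its authors. We know of no other proof of these two theorems. Wu et al.\ \cite{wuwn} analyze WN for linear least squares. Cisneros-Velarde et al.\ \cite{cisneros} treat deep WN networks with smooth activations and fixed scales, using Hessian bounds that are unavailable for ReLU. Loss spikes in normalized models are studied in \cite{gao,lispike}. The instability of short weight vectors, emphasized in \cite{lispike}, is also the mechanism of our example.

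\paragraph{Over-parametrized neural networks}
From Du et al.\ \cite{du} we take the induction that couples a decaying residual with small parameter movement, the Gaussian bound on the chance of an activation change, and the use of the singularities of ReLU to prove positive definiteness. Song and Yang \cite{song} reached quartic width for un-normalized networks by applying concentration to independent indicators of activation changes, a device also used in \cite{dukler}. Our bounds $Z_k\pm Y_k$ extend it to the whole summand. They are a bracket in the sense of empirical process theory \cite[Chapter~19]{vaart}. Step-sizes of the order of the inverse kernel norm appear in \cite{wuada}.

Averaging the Jacobian along a gradient step is a technique of Oymak and Soltanolkotabi \cite{oymak1,oymak2}, who also apply it to un-normalized ReLU networks. For smooth activations, Lee et al.\ \cite{lee} obtain a contraction by comparing a product of Jacobians at two points with the limiting kernel. Step~(II) is that argument, with step~(I) taking the place of a Lipschitz bound on the Jacobian. Nguyen \cite{nguyen} gives a simple proof for un-normalized ReLU networks that relies on the kernel of the output layer. Its counterpart here is $\Gb$, which does not yield the rate $\lambda_0/\alpha^2$.

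\section{Discussion}\label{sec:disc}

Bounding the kernel at two points is no harder than bounding it at one, and it leaves no discretization error to estimate. Proposition~\ref{prop:exact} and a triangle inequality replace the four-term decomposition, the residual condition and Theorem~C.1 of \cite{dukler}. Our single kernel lemma replaces their Lemmas~B.1--B.5, C.1 and~D.1. The two regimes enter only at the end, as two lower bounds on $\omega$. We have not tried to improve the dependence of the width on $n$, and we do not claim that the factor $\kappa^2$ in \eqref{eq:width} is optimal.

\begin{thebibliography}{99}

\bibitem{cisneros} P.~Cisneros-Velarde, Z.~Chen, S.~Koyejo, and A.~Banerjee. Optimization and generalization guarantees for weight normalization. arXiv:2409.08935, 2024.

\bibitem{du} S.~S. Du, X.~Zhai, B.~P\'oczos, and A.~Singh. Gradient descent provably optimizes over-parameterized neural networks. In \emph{ICLR}, 2019.

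\bibitem{dukler} Y.~Dukler, Q.~Gu, and G.~Mont\'ufar. Optimization theory for ReLU neural networks trained with normalization layers. In \emph{ICML}, 2020. arXiv:2006.06878.

\bibitem{gao} P.~Gao, W.~Fang, Y.~Zheng, and D.~Zou. A mechanism study of delayed loss spikes in batch-normalized linear models. arXiv:2604.16809, 2026.

\bibitem{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem{ioffe} S.~Ioffe and C.~Szegedy. Batch normalization: Accelerating deep network training by reducing internal covariate shift. In \emph{ICML}, 2015.

\bibitem{jacot} A.~Jacot, F.~Gabriel, and C.~Hongler. Neural tangent kernel: Convergence and generalization in neural networks. In \emph{NeurIPS}, 2018.

\bibitem{lee} J.~Lee, L.~Xiao, S.~S. Schoenholz, Y.~Bahri, R.~Novak, J.~Sohl-Dickstein, and J.~Pennington. Wide neural networks of any depth evolve as linear models under gradient descent. In \emph{NeurIPS}, 2019.

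\bibitem{lispike} X.~Li, Z.~Zhou, and Z.-Q.~J. Xu. Weight-norm criticality: A mechanism for loss spikes induced by the normalization and weight decay. arXiv:2607.21005, 2026.

\bibitem{nguyen} Q.~Nguyen. On the proof of global convergence of gradient descent for deep ReLU networks with linear widths. In \emph{ICML}, 2021.

\bibitem{oymak1} S.~Oymak and M.~Soltanolkotabi. Overparameterized nonlinear learning: Gradient descent takes the shortest path? In \emph{ICML}, 2019.

\bibitem{oymak2} S.~Oymak and M.~Soltanolkotabi. Towards moderate overparameterization: Global convergence guarantees for training shallow neural networks. arXiv:1902.04674, 2019.

\bibitem{salimans} T.~Salimans and D.~P. Kingma. Weight normalization: A simple reparameterization to accelerate training of deep neural networks. In \emph{NeurIPS}, 2016.

\bibitem{song} Z.~Song and X.~Yang. Quadratic suffices for over-parametrization via matrix Chernoff bound. arXiv:1906.03593, 2019.

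\bibitem{vaart} A.~W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem{wuwn} X.~Wu, E.~Dobriban, T.~Ren, S.~Wu, Z.~Li, S.~Gunasekar, R.~Ward, and Q.~Liu. Implicit regularization and convergence for weight normalization. In \emph{NeurIPS}, 2020.

\bibitem{wuada} X.~Wu, S.~S. Du, and R.~Ward. Global convergence of adaptive gradient methods for an over-parameterized neural network. arXiv:1902.07111, 2019.

\end{thebibliography}

\appendix
\section*{Appendix}

Appendix~\ref{app:dyn} proves Proposition~\ref{prop:exact}, Appendix~\ref{app:main} the three theorems, and Appendix~\ref{app:tech} Lemma~\ref{lem:pd}. Appendix~\ref{app:ex} is not needed for any of them.

We use Hoeffding's inequality \cite{hoeffding} in the following form: the average of $m$ i.i.d.\ variables with values in an interval of length $D$ exceeds its mean by more than $D\sqrt{\ell/m}$ with probability at most $e^{-2\ell}$. We also use two Gaussian facts: $\PP(|z|\le t)\le t$ for $z\sim N(0,1)$, and $\EE\|\zb\|^{-2}=1/(d-2)$ for a standard Gaussian vector $\zb\in\RR^d$ with $d\ge3$.

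\section{Weight Normalization Dynamics Proofs}\label{app:dyn}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
Let $\theta_{k,t}=(\vb_t,g_t)$ be the $k$-th neuron of $\Theta_t$. The continuous function $t\mapsto h_i(\theta_{k,t})$ is the product of $\ind_i(\theta_{k,t})$ and the smooth function $g_t\vb_t^\top\xb_i/\|\vb_t\|$. Since $\vb_t^\top\xb_i$ is affine in $t$, the indicator jumps at most once. Hence
\[
h_i(\theta_k(s+1))-h_i(\theta_k(s))=\int_0^1\big\langle\psi_i(\theta_{k,t}),\ \theta_k(s+1)-\theta_k(s)\big\rangle\,dt .
\]
Insert \eqref{eq:gd}, multiply by $c_k/\sqrt m$ and sum over $k$. As $c_k^2=1$, the result is $f_i(s+1)-f_i(s)=-\eta\sum_j\bar\bL_{ij}(s)r_j(s)$.
\end{proof}

\section{Finite Step-size Training}\label{app:main}

In this appendix Assumption~\ref{as:data} holds and $d\ge3$. For $R>0$ define the convex set
\[
\cB(R)=\big\{\Theta:\ |g_k-g_k(0)|\le R\ \text{ and }\ \alpha\|\vb_k-\vb_k(0)\|\le R\ \text{ for all }k\big\}.
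\]

\begin{lemma}[Two-point kernel]\label{lem:kernel}
Fix $R>0$. With probability at least $1-\delta/3$ the following implication holds. If $\min_kg_k(0)\ge2\beta R$, then $\vb_k\ne\mathbf0$ and $0<\tau_k\le2$ throughout $\cB(R)$, and
\[
\|\Kb(\Theta,\Theta')-\bL^\infty\|\le n\beta\bigg(\frac{24R}{\alpha^2}+15\sqrt{\frac\ell m}\bigg)\qquad\text{for all }\Theta,\Theta'\in\cB(R).
\]
\end{lemma}

\begin{proof}
Put $\rho=R/\alpha^2$, so that $R+\rho=\beta R$. Consider one neuron whose initial value $\theta_0=(\vb_0,g_0)$ has $g_0\ge2\beta R$, and let $\theta,\theta'$ be two values allowed for it in $\cB(R)$. The numbers $g$ and $\|\vb\|/\alpha$ are within $R$ and $\rho$ of $g_0$, respectively. So both are at least $g_0/2$, and
\[
|\tau-1|\le\frac{2\beta R}{g_0}\le1,\qquad
\|\ub-\ub_0\|\le\frac{2\|\vb-\vb_0\|}{\|\vb_0\|}\le\frac{2\rho}{g_0}.
\]
This proves the first assertion. The same bounds hold for $\theta'$, so $\|\ub\ub'^\top-\ub_0\ub_0^\top\|\le4\rho/g_0$. In particular $\|\Pb-\Pb_0\|\le4\rho/g_0$, and hence $\|\tau\Pb-\Pb_0\|\le6\beta R/g_0$. Changing one factor at a time in \eqref{eq:N} and using $\|\tau'\Pb'\|\le2$, we get
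\[
\|\Nb(\theta,\theta')-\Nb(\theta_0,\theta_0)\|\le\frac{(2+1)\,6\beta R}{\alpha^2g_0}+\frac{4\rho}{g_0}\le\frac{22\beta\rho}{g_0},
\qquad\text{while}\quad\|\Nb(\theta_0,\theta_0)\|\le\beta .
\]
Next, $\ind_i(\theta)=\ind_i(\theta_0)$ outside the event $A_i=\{|\vb_0^\top\xb_i|\le\alpha\rho\|\xb_i\|\}$. Fix $i,j$ and define
\[
Z=\big\langle\psi_i(\theta_0),\psi_j(\theta_0)\big\rangle,\qquad
Y=\beta\Big(22\min\Big\{\frac{\rho}{g_0},\frac12\Big\}+\ind_{A_i}+\ind_{A_j}\Big).
\]
Since $\rho/g_0\le1/2$ for our neuron, these estimates and \eqref{eq:N} give
\begin{equation}\label{eq:bracket}
\big|\big\langle\psi_i(\theta),\psi_j(\theta')\big\rangle-Z\big|\le Y .
\end{equation}

Now regard $Z$ and $Y$ as functions of a neuron $\theta_0$ drawn from \eqref{eq:init}, with no conditioning on $g_0$. Then $\EE Z=\bL^\infty_{ij}$. Also $\PP(A_i)\le\rho$ and $\EE g_0^{-1}\le(d-2)^{-1/2}\le1$, so $\EE Y\le24\beta\rho$. The variables $\pm Z+Y$ take values in $[-\beta,14\beta]$, and the $m$ neurons give i.i.d.\ copies $(Z_k,Y_k)$. By Hoeffding's inequality, outside an event of probability $2n^2e^{-2\ell}\le\delta/3$,
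\[
\frac1m\sum_{k=1}^m(\pm Z_k+Y_k)\le\pm\bL^\infty_{ij}+24\beta\rho+15\beta\sqrt{\ell/m}
\]
for both signs and all $i,j$. If $\min_kg_k(0)\ge2\beta R$, then by \eqref{eq:bracket} the left side is at least $\pm\Kb_{ij}(\Theta,\Theta')$ for all $\Theta,\Theta'\in\cB(R)$. Finally, the norm of an $n\times n$ matrix is at most $n$ times its largest absolute entry.
\end{proof}

\begin{lemma}[Initialization]\label{lem:init}
With probability at least $1-2\delta/3$, we have $\min_kg_k(0)\ge1/\kappa$ and $\|\rb(0)\|\le M\sqrt{n\ell}$.
\end{lemma}

\begin{proof}
The vectors $\zb_k=\vb_k(0)/\alpha$ are standard Gaussian. If $g_k(0)=\|\zb_k\|<1/\kappa$, then all $d$ coordinates of $\zb_k$ lie in $[-1/\kappa,1/\kappa]$. This has probability at most $\kappa^{-d}=\delta/(3m)$.

Next, $f_i(0)=m^{-1/2}\sum_kc_k\sigma(\zb_k^\top\xb_i)$, and $\EE e^{tc_k\sigma(\zb_k^\top\xb_i)}\le\EE\cosh(t\,\zb_k^\top\xb_i)\le e^{t^2/2}$ for all real $t$. Hence $\EE e^{tf_i(0)}\le e^{t^2/2}$, and Markov's inequality gives $\PP(|f_i(0)|>2\sqrt\ell)\le2e^{-2\ell}\le\delta/(3n)$. Take union bounds over $k$ and $i$, and note that $\ell\ge1$.
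\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Set
\[
\varepsilon=\frac{\beta n}{\omega}\sqrt{\frac\ell m},\qquad R=\frac{4M\varepsilon}{\beta}=\frac{4Mn}{\omega}\sqrt{\frac\ell m}.
\]
Condition \eqref{eq:width} says that $400M\varepsilon\le\min\{\alpha^2\omega/n,\,1/\kappa\}$, and $1/\kappa\le1$. Work on the events of Lemmas~\ref{lem:kernel} and~\ref{lem:init}, which do not depend on $\eta$. Then $2\beta R=8M\varepsilon\le1/\kappa\le\min_kg_k(0)$, so
\begin{equation}\label{eq:close}
\|\Kb(\Theta,\Theta')-\bL^\infty\|\le\frac{96Mn\varepsilon}{\alpha^2}+15\varepsilon\omega\le\frac\omega2\qquad\text{for all }\Theta,\Theta'\in\cB(R).
\end{equation}

Let $q=1-\eta\omega/2\in[\frac12,1)$. We prove by induction that $\Theta(s)\in\cB(R)$ and $\|\rb(s)\|\le q^s\|\rb(0)\|$. This is clear for $s=0$. Suppose it holds up to time $s$. Since $0<\tau_k\le2$ on $\cB(R)$, equations \eqref{eq:psi} and \eqref{eq:gd} show that $|g_k(s+1)-g_k(0)|$ and $\alpha\|\vb_k(s+1)-\vb_k(0)\|$ are both at most
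\[
\frac{2\eta}{\sqrt m}\sum_{s'=0}^s\sum_{j=1}^n|r_j(s')|\le\frac{2\eta\sqrt n}{\sqrt m}\cdot\frac{M\sqrt{n\ell}}{1-q}=R .
\]
Thus $\Theta(s+1)\in\cB(R)$, and by convexity $\cB(R)$ contains the segment from $\Theta(s)$ to $\Theta(s+1)$. So Proposition~\ref{prop:exact} applies, and averaging \eqref{eq:close} gives $\|\bar\bL(s)-\bL^\infty\|\le\omega/2$. As $\eta\|\bL^\infty\|\le1$, we have $\|\Ib-\eta\bL^\infty\|=1-\eta\omega$. Therefore
\[
\|\rb(s+1)\|\le\big(\|\Ib-\eta\bL^\infty\|+\eta\|\bar\bL(s)-\bL^\infty\|\big)\|\rb(s)\|\le q\,\|\rb(s)\| ,
\]
which completes the induction. The bound on $\bL(s)$ is \eqref{eq:close} with $\Theta=\Theta'=\Theta(s)$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:V} and~\ref{thm:G}]
Here $M$ and $\kappa$ are $O(1)$, and $\ell\le4\log(n/\delta)$. The conclusions of Theorem~\ref{thm:all} imply $\lambda_{\min}(\bL(s))\ge\omega/2$ and $\|\rb(s)\|^2\le(1-\eta\omega/2)^s\|\rb(0)\|^2$. Since $\omega\ge\max\{\lambda_0/\alpha^2,\mu_0\}$, it remains to check the widths and step-sizes.

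If $\alpha\le1$, then $\beta/\omega\le2/\lambda_0$ and $\alpha^2\omega\ge\lambda_0$. The right side of \eqref{eq:width} is at most
\[
(800M)^2\,\ell\,\max\big\{n^4/\lambda_0^4,\ \kappa^2n^2/\lambda_0^2\big\},
\]
which is $O(n^4\log(n/\delta)/\lambda_0^4)$ because $\lambda_0\le1$. Lemma~\ref{lem:pd} gives $\|\bL^\infty\|\le6\|\Vb^\infty\|/\alpha^2$, so $\eta\le1/\|\bL^\infty\|$.

If $\alpha\ge1$, then $\beta\le2$ and $\omega\ge\mu_0$. The right side of \eqref{eq:width} is at most
\[
(800M)^2\,\ell\,\max\big\{n^4/(\alpha^4\mu_0^4),\ \kappa^2n^2/\mu_0^2\big\},
\]
as required. The matrix $\bL(0)$ does not depend on $\eta$, and on the event of Theorem~\ref{thm:all} it satisfies $\|\bL(0)\|\ge\|\bL^\infty\|-\omega/2\ge\frac12\|\bL^\infty\|$. So again $\eta\le1/\|\bL^\infty\|$. The theorem then gives $\frac12\|\bL^\infty\|\le\|\bL(s)\|\le\frac32\|\bL^\infty\|$ for all $s$.
\end{proof}

\section{Proof of Lemma~\ref{lem:pd}}\label{app:tech}

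\begin{proof}
For $\ab\in\RR^n$ put $F(\vb)=\sum_ia_i\sigma(\vb^\top\xb_i)$. Then
\[
\ab^\top\Gb^\infty\ab=\EE\,F(\ub)^2,\qquad
\ab^\top\Vb^\infty\ab=\EE\,\Big\|\sum_ia_i\ind_i(\theta)\Pb\xb_i\Big\|^2 .
\]
Off the hyperplanes $\xb_i^\perp$, the last sum is $\|\vb\|$ times the gradient of $F(\vb)/\|\vb\|$. Suppose that either quadratic form vanishes. Then $F(\vb)/\|\vb\|$ is constant on each of the finitely many open cells cut out by the hyperplanes. By continuity it is constant on the connected set $\RR^d\setminus\{\mathbf0\}$, so $F$ is differentiable there. By Assumption~\ref{as:data}, each $\xb_i^\perp$ contains a nonzero point that lies on none of the other hyperplanes. At that point $\sigma(\vb^\top\xb_i)$ is not differentiable, while all the other terms of $F$ are. Hence $a_i=0$ for every $i$, and $\lambda_0,\mu_0>0$.

Let $\Xb\in\RR^{n\times d}$ have rows $\xb_i^\top$. The symmetry $\ub\mapsto-\ub$ gives $\EE[\ind_i(\theta)\Pb]=\frac12\EE\Pb=\frac{d-1}{2d}\Ib$, and $\frac{d-1}{2d}\ge\frac13$. By Jensen's inequality, $\ab^\top\Vb^\infty\ab\ge\frac19\|\Xb^\top\ab\|^2$ for all $\ab$. Therefore
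\[
\|\Gb^\infty\|\le\operatorname{tr}\Gb^\infty=\frac{\operatorname{tr}(\Xb^\top\Xb)}{2d}\le\frac{\|\Xb\|^2}{2}\le\frac92\|\Vb^\infty\| .\qedhere
\]
\end{proof}

\section{The Role of Assumption~\ref{as:dim}}\label{app:ex}

If Assumption~\ref{as:dim} required only $d\ge50$, then for fixed data Theorems~\ref{thm:V} and~\ref{thm:G} would allow $\delta=e^{-cm}$ for some $c>0$. The following example rules this out. One very short weight vector becomes unstable after the residual has become small.

\begin{proposition}\label{prop:ex}
Fix $d\ge50$ and $\eta\in(0,1]$. Let $\alpha=1$, $n=1$, $\|\xb_1\|=1$, $y_1=3$ and $T=\lceil\log^2m\rceil$. For large $m$, with probability at least $e^{-O(\log^8m)}$, we have $|r_1(0)|\le4$ and $|r_1(T+1)|\ge\eta/(4m)$.
\end{proposition}

Here $\lambda_0$ and $\mu_0$ do not depend on $m$, so the rate in either theorem would give $|r_1(T+1)|\le4e^{-\Omega(\log^2m)}=o(1/m)$. That rate therefore fails with probability much larger than $e^{-cm}$.

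\begin{proof}
Implied constants depend only on $d$ and $\eta$. Put $b=e^{-T^3}$ and $p(s)=-r_1(s)$. Write $(\vb(s),g(s))$ for the first neuron and $\phi(s)$ for the angle between $\vb(s)$ and $\xb_1$. We intersect two independent events.

The first event is that $c_1=1$, $\|\vb(0)\|\in[b,2b]$ and $\phi(0)\in[b^{2T},2b^{2T}]$. Its probability is of order $b^{d+2T(d-1)}=e^{-O(T^4)}$.

The second concerns the other $m-1$ neurons. We require that their total contribution to $f_1(0)$ lie in $[-1,1]$. This contribution is centered with variance at most $1/2$, so the requirement holds with probability at least $1/2$. We also require the events of Lemmas~\ref{lem:kernel} and~\ref{lem:init} for these neurons, with $\delta=1/4$ and $R=m^{-1/4}$. The second event thus has probability at least $1/4$. Since $4R\le(12m)^{-1/d}$ and $\bL^\infty=\frac12$, their two-point kernel is $\frac12+o(1)$ on $\cB(R)$. As long as $|p|\le4$, they move by $O(T/\sqrt m)\le R$ during steps $0,\dots,T$. By the computation in Appendix~\ref{app:dyn}, step $s$ then adds $(\frac12+o(1))\eta p(s)$ to their contribution.

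On both events $1\le p(0)\le4$. While $p,g>0$ and $\phi<\pi/2$, the first neuron contributes $g\cos\phi/\sqrt m$ to $f_1$. Its update \eqref{eq:gd} adds to $\vb$ an orthogonal vector in the plane of $\vb$ and $\xb_1$, pointing toward $\xb_1$. Thus
\begin{gather*}
\phi(s+1)=|\arctan\xi(s)-\phi(s)|,\qquad\text{where}\quad \xi(s)=\frac{\eta\,p(s)g(s)\sin\phi(s)}{\sqrt m\,\|\vb(s)\|^2},\\
\|\vb(s+1)\|=\|\vb(s)\|\sqrt{1+\xi(s)^2},\qquad g(s+1)=g(s)+\frac{\eta\,p(s)\cos\phi(s)}{\sqrt m}.
\end{gather*}
We claim that, for $1\le s\le T$,
\[
4^{-s}\le p(s)\le4,\qquad
\frac{\eta}{2\sqrt m}\le g(s)\le\frac{5s}{\sqrt m},\qquad
b\le\|\vb(s)\|\le2^{s+1}b,\qquad
\phi(s)=b^{2(T-s)+1}e^{O(sT)} .
\]
At time $0$ we have $\xi(0)/\phi(0)=b^{-1}e^{O(T)}$. At a time $s\ge1$ where the claim holds, $\xi(s)/\phi(s)=b^{-2}e^{O(T)}$, uniformly in $s$. In both cases, if $s<T$, then $\phi(s)=o(\xi(s))$ and $\xi(s)\le be^{O(T^2)}\le\sqrt b$. Hence $\phi(s+1)=(1+o(1))\xi(s)$, and the last three parts of the claim follow at time $s+1$. The contribution of the first neuron changes by $\eta p(s)/m+O(b)=o(p(s))$. So $p(s+1)=(1-\eta/2+o(1))p(s)\in[p(s)/4,\,p(s)]$, and the claim follows by induction.

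At time $T$ we get $\phi(T)\le\sqrt b$ and $\xi(T)=b^{-1}e^{O(T^2)}\ge b^{-1/2}$, so $\cos\phi(T+1)=O(\sqrt b)$. The contribution of the first neuron falls from at least $(1-o(1))\eta/(2m)$ to $O(\sqrt b)$, while that of the others rises by less than $p(T)$. Therefore $p(T+1)\ge\eta/(4m)$.
\end{proof}

\end{document}
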